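# One jump can cost more than any power of log n in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function is considered which is the sum of a smooth function and a step function. It is natural to expect that one unknown jump adds only $O(n^{-1}\log n)$ to the attainable risk. It is shown that this fails for general function classes and estimation methods. The errors are i.i.d. with a known law having mean zero, finite variance and finite Fisher information. We construct classes of smooth functions, depending on $n$ and on this law, whose minimax $L_2$ risk is $o(1/n)$. Adding one bounded jump of unknown size at a known point raises the risk to at least $n^{-1}\exp(c\sqrt{\log n\log\log n})$. With $n^\epsilon$ jumps and small $\epsilon>0$, the lower bound is $n^{-1+c\sqrt\epsilon}$. The same construction shows that $M\ge2$ arbitrary estimators computed from one sample cannot always be aggregated with leading constant $M^c$ and remainder of order $n^{-1}\exp(c\sqrt{\log n})$. Matching upper bounds are not obtained.

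*Keywords:* Aggregation, change-points, jump size, minimax risk, oracle inequality, random partition, rate of convergence.

## 1. Introduction

We study how much accuracy can be lost when jumps are added to a smooth regression function. Suppose that the responses at the design points $t_i=i/n$ satisfy

$$Y_i=g(t_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$

where the errors are independent and identically distributed, and

$$g=f+h,\qquad h=\sum_{j=1}^s\Delta_j1_{[\tau_j,1]},\tag{2}$$

with $f$ smooth.

Müller (1992) and Koo (1997) treated discontinuous regression functions by kernel and spline methods. Oudshoorn (1998) showed that finitely many jumps leave Pinsker's constant unchanged. Kang, Koo and Park (2000) subtracted an estimated jump, applied a kernel smoother and added the jump back. They obtained the rate of the smooth problem and suggested that other methods could be corrected in the same way.

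A general form of their suggestion is the following. Given any estimator $\hat f$ for data without jumps, is there an estimator $\hat g$ such that

$$E_{f+h}\|\hat g-f-h\|^2\le A\,E_f\|\hat f-f\|^2+\frac{\Psi}{n}\tag{3}$$

for all $f$ in a smoothness ball and all bounded $h$? Here $A$ should be a constant, and counting parameters suggests $\Psi=O(s\log n)$.

This is a question about combining the candidates $h+\hat f(Y-h)$, where $h$ runs over a grid of $M=n^{O(s)}$ step functions. All candidates use the same data. For Gaussian errors and loss measured at the design points, the following is known.

- Affine candidates can be aggregated with remainder $O(n^{-1}\log M)$; see Leung and Barron (2006), Dalalyan and Salmon (2012) and, for general matrices of bounded operator norm, Bellec (2018). This gives (3) for linear smoothers. Peng (2026) studies further aggregation problems for affine estimators.
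- Bellec and Zhang (2021) treat Lipschitz estimators. Baraud, Giraud and Huet (2014) allow arbitrary estimators, with a remainder that depends on their approximation by linear spaces.
- The randomized sample splitting of Nemirovski (2000) applies to arbitrary estimators. It compares the a posteriori choice with their risks at a *larger* noise level.

The standard lower bound for the remainder has order $n^{-1}\log M$ (Tsybakov, 2003; Bellec, 2018). To our knowledge, it was not known whether (3) holds for arbitrary methods at the actual noise level.

We show that it does not, whatever the constant $A$, even if $\Psi$ may be any polynomial in $s\log n$. The obstruction lies in the minimax risk itself, so it applies to every possible correction.

The basic idea is as follows. We construct a set of signals in which the data leave few plausible candidates, but these candidates are far apart. A short label resolves the ambiguity. We write this label into the height of a smooth ramp. A jump of the opposite height cancels the ramp almost exactly, and the label is lost. The difficulty is to make the distance between the candidates larger than every power of the length of the label. We achieve this by a recursion in which each step doubles the distance and increases the required label length only slightly.

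Section 2 describes the recursion. Section 3 states the lower bounds for regression and aggregation. Section 4 contains concluding remarks, and Section 5 contains the proofs.

## 2. Construction of the signal sets

Let $\varphi_0,\varphi_1$ be probability densities on a common space whose total variation distance is at most $1/2$. For a word $x\in\{0,1\}^N$, let $P_x$ be the law of an observation $Y$ with density $\varphi_x(y)=\prod_i\varphi_{x_i}(y_i)$. Write $|x-x'|$ for Hamming distance. For a nonnegative vector $v$, write $\|v\|_\alpha=(\sum_xv(x)^\alpha)^{1/\alpha}$.

A *scheme of length $N$* is a random partition of $\{0,1\}^N$. Given a scheme, draw $X$ uniformly from $\{0,1\}^N$, independently of the partition, and draw $Y$ from $P_X$. Let $\mathcal X$ be the cell containing $X$, and put $Z=(Y,\mathcal X)$. Given $\mathcal X$, the word $X$ is uniform on $\mathcal X$. If $p(x,z)$ is the joint density of $(X,Z)$, set

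$$\Lambda(x)=\frac{p(x,Z)}{p(X,Z)}=1_{\mathcal X}(x)\frac{\varphi_x(Y)}{\varphi_X(Y)}.$$

For $0<\rho\le1$ and a nonnegative weight function $\omega$ with $\omega(0)=1$, consider

$$E\Big[\sum_x\{\omega(|x-X|)\Lambda(x)\}^{1/(1+\rho)}\Big]^\rho.\tag{4}$$

We denote (4) by

- $F(\rho)$ when $\omega\equiv1$;
- $U_\kappa(\rho)$ when $\omega(m)=e^{\kappa m}$, with $\kappa\ge0$;
- $V_d(\rho)$ when $\omega(m)=1\{m<d\}$, with $d\ge1$.

Thus $F$ measures the total ambiguity about $X$, $V_d$ measures the part due to nearby words, and $U_\kappa$ controls very distant words. Summing over the value of $X$ gives

$$F(\rho)=\int\|p(\cdot,z)\|_{1/(1+\rho)}\,dz.\tag{5}$$

This is the functional of Gallager (1965) in the conditional form of Arimoto (1977).

We use two operations. The *$b$-fold product* of a scheme is the product of $b$ independent copies of the partition. Its functionals are marked by a bar. A *$q$-splitting* gives every word an independent uniform color in $\{1,\dots,q\}$ and refines the partition by color. This is random binning (Cover, 1975). The functionals after a splitting are marked by a star.

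**Lemma 1.** *(a) We have $1\le V_d\le F=U_0\le U_\kappa$. All three functions are nondecreasing in $\rho$, and $\log U_\kappa(\rho)$ is convex in $\kappa$.*

*(b) For the $b$-fold product,*

$$\bar F=F^b,\qquad \bar U_\kappa=(U_\kappa)^b,\qquad \bar V_{2d}\le(V_d)^b\{1+b(F-1)\}.$$

*(c) For a $q$-splitting, $U^*_\kappa(\rho)\le1+q^{-\rho}U_\kappa(\rho)$ and $V_d^*(\rho)\le1+q^{-\rho}V_d(\rho)$.*

Put $J=10^6$ and $B=J^6$. For $0<\eta\le1/2$ and $\kappa>0$, we say that a scheme has *type* $(\rho,\eta,d,\kappa)$ if there is $\gamma\in[e^{-B/\eta},1]$ such that

$$F((1-\eta)\rho)\ge1+\gamma,\qquad U_\kappa(\rho)\le1+B\gamma,\qquad V_d(\rho)\le1+\gamma/8.\tag{6}$$

The next two lemmas form one step of the recursion.

**Lemma 2.** *Suppose that a scheme has type $(\rho,\eta,d,\kappa)$, and put $\kappa'=\kappa/(3JB)$. There are $r\in[(1-\eta)\rho,\rho]$ with $r+\eta r/J\le\rho$, and $b\le e^{2B/\eta}$, such that the $b$-fold product satisfies, with $G=\bar F(r)$,*

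$$e^J\le G\le e^{2J},\quad \bar F(r+\eta r/J)\le G^2,\quad \bar U_{\kappa'}(r)\le eG,\quad \bar V_{2d}(r)\le e^{-J/2}G.\tag{7}$$

**Lemma 3.** *For every $\eta'\in[\eta,\min(2\eta,1/2)]$, some splitting of the product in Lemma 2 has type $(r,\eta',2d,\kappa')$.*

One step therefore doubles $d$. It multiplies the length by at most $e^{2B/\eta}$ and multiplies $\rho$ by at least $1-\eta$.

Informally, if $\xi$ is the logarithm of the number of plausible words, a step replaces $\xi$ by $(\xi_1+\dots+\xi_b-\log q)_+$. This is the recursion of Collet, Eckmann, Glaser and Martin (1984) and of Derrida and Retaux (2014), here with varying $b$ and $q$. Its solvable version in Hu, Mallein and Pain (2020) suggested the exponent below. No result from these papers is used in the proofs.

**Proposition 1.** *There are absolute positive constants $c_0,C_0,N_0$ with the following property. Let $N\ge N_0$, $3\le\lambda\le\log N$ and $M\ge1$. There are sets $\mathcal X_1,\dots,\mathcal X_M\subset\{0,1\}^N$, some possibly empty, and estimators $\hat x_1,\dots,\hat x_M$ with values in $\{0,1\}^N$, such that the following hold.*

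*(a) For every $u$ and every $x\in\mathcal X_u$,*

$$E_x|\hat x_u-x|\le\exp\big(C_0\sqrt{\lambda\log N}-e^{-\lambda}\log M\big).$$

*(b) For every estimator $\hat x$ with values in $\{0,1\}^N$, possibly randomized,*

$$\max_{x\in\mathcal X_1\cup\dots\cup\mathcal X_M}P_x\Big\{|\hat x-x|\ge\exp\big(c_0\sqrt{\lambda\log N}\big)\Big\}\ge c_0.$$

## 3. Curve estimation and lower bounds

We use the following assumption on the errors in (1).

**(E)** The errors have a known law with mean zero, finite variance $\sigma^2$, and an absolutely continuous density of finite Fisher information $I$.

It includes the normal, Laplace and logistic laws.

Let $\|\cdot\|$ be the norm of $L_2[0,1]$. For an integer $k\ge1$ and $L>0$, let $\mathcal C^k(L)$ consist of the functions in $\mathcal C^k([0,1])$ whose derivatives of orders $0,\dots,k$ are bounded by $L$. Let $\mathcal H_s$ consist of the step functions in (2) with $|\Delta_j|\le1$ and with the *known* locations

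$$\tau_j=\frac12+\frac{j}{2(s+1)}.$$

The lower bound below remains true, a fortiori, when the locations are unknown.

**Theorem 1.** *Suppose that (E) holds. There are $c>0$ and $n_0$, depending only on $k$, $L$ and the error law, with the following property. For every $n\ge n_0$ and $1\le s\le n^{1/(20k)}$ there is a finite class $\mathcal F\subset\mathcal C^k(L)$ for which (a) and (b) hold.*

*(a) Some estimator $\hat f$ satisfies*

$$\max_{f\in\mathcal F}E_f\|\hat f-f\|^2\le\frac1n\exp\{-(s\log n)^{2/3}\}.$$

*(b) Every estimator $\hat g$ satisfies*

$$\sup_{f\in\mathcal F,\ h\in\mathcal H_s}P_{f+h}\Big\{\|\hat g-f-h\|^2\ge\frac1n\exp\big(c\sqrt{\log n\,\log(s\log n)}\big)\Big\}\ge c.$$

For $s=1$, a single unknown real parameter raises the minimax risk from $o(1/n)$ to more than $n^{-1}(\log n)^m$, for every fixed $m$ and all large $n$. For $s=\lfloor n^\epsilon\rfloor$ with $0<\epsilon\le1/(20k)$, the risk is at least a constant multiple of $n^{-1+c\sqrt\epsilon}$. When $\epsilon$ is small, this exceeds the parametric cost $n^{-1+\epsilon}\log n$ by a power of $n$.

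In particular, (3) fails for the estimator in part (a) whenever $n$ is large and

$$A\le\exp\{(s\log n)^{2/3}\},\qquad \Psi\le\exp\Big\{\frac c2\sqrt{\log n\,\log(s\log n)}\Big\}.$$

The proof shows that the loss in part (b) already occurs on $[0,1/2]$, which contains no jump.

The second theorem concerns general aggregation. Let $\mu=(g(t_1),\dots,g(t_n))$, and for an estimator $T$ put $R(T,\mu)=n^{-1}E_\mu\sum_i(T_i-\mu_i)^2$.

**Theorem 2.** *Suppose that the errors have a known density. Choose $a>0$ so that the laws of $\varepsilon_1$ and $\varepsilon_1+a$ are at total variation distance at most $1/2$. There are absolute constants $c>0$ and $n_0$ such that the following hold for $n\ge n_0$.*

*(a) For every $M\ge2$ there are estimators $T_1,\dots,T_M$ such that every estimator $T$ satisfies, for some $\mu\in\{0,a\}^n$,*

$$R(T,\mu)>M^c\min_uR(T_u,\mu)+\frac{a^2}n\exp(c\sqrt{\log n}).$$

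*(b) If $\log n\le\log M\le n$, there are $M$ subsets of $\{0,a\}^n$, each of minimax risk at most*

$$\frac{a^2}n\exp\{-(\log M)^{2/3}\},$$

*whose union has minimax risk at least*

$$\frac{a^2}n\exp\big(c\sqrt{\log n\,\log\log M}\big).$$

Part (a) applies to two estimators, with a leading constant strictly larger than one. Any prescribed leading constant is defeated by a number of estimators that does not grow with $n$. Hence no oracle inequality for arbitrary estimators has a fixed leading constant and a remainder equal to $n^{-1}$ times a polynomial in $\log M$ and $\log n$.

## 4. Concluding remarks

We have shown that the cost of a jump cannot be determined by counting its parameters. A general result on jump correction with a logarithmic remainder needs an assumption on the method or on the function class, or a comparison at a larger noise level.

The classes in Theorem 1 depend on $n$ and on the error law, and they are not convex. The theorem is therefore consistent with the known results for kernel estimators and for full smoothness balls. Our constants are very small, and we make no claim about the size of the effect in samples of practical size.

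We do not know whether the lower bounds are sharp. In particular, it remains open whether, under Gaussian errors, one bounded jump can raise the minimax risk of a bounded class from $O(1/n)$ to $n^{-1+c}$ for a fixed $c>0$.

## 5. Proofs

We shall use the reverse Minkowski inequality: for nonnegative vectors and $0<\alpha\le1$,

$$\|v+v'\|_\alpha\ge\|v\|_\alpha+\|v'\|_\alpha\ge\|v\|_\alpha+\|v'\|_1.\tag{8}$$

### 5.1. Proof of Lemma 1

(a) Put $v(x)=\omega(|x-X|)\Lambda(x)$. The random variable in (4) equals

$$\|v\|_{1/(1+\rho)}^{\rho/(1+\rho)}.$$

Since $v(X)=1$, the base is at least one. Both the base and the exponent are nondecreasing in $\rho$. The ordering of the functionals follows from that of their weights. Sums, positive powers and expectations preserve log-convexity, which gives the assertion about $\kappa$.

(b) The first two identities follow by factorization and independence. Let $S_i$ and $S_{i,d}$ be the sums in (4) defining $F$ and $V_d$ for the $i$th copy. A word at distance less than $2d$ from $X$ has at most one block at distance $d$ or more. The sum defining $\bar V_{2d}$ is thus at most

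$$\Big(\prod_iS_{i,d}\Big)\Big\{1+\sum_i(S_i/S_{i,d}-1)\Big\}.$$

The function $v\mapsto(1+v)^\rho-1$ is subadditive on $[0,\infty)$. Hence the $\rho$th power of this expression is at most

$$\prod_iS_{i,d}^\rho+\sum_i(S_i^\rho-S_{i,d}^\rho)\prod_{l\ne i}S_{l,d}^\rho.$$

Its expectation is $(V_d)^b+b(F-V_d)(V_d)^{b-1}$. The assertion follows from $V_d\ge1$.

(c) Let $S$ be the sum in (4). After splitting, it becomes $1+S'$, where $S'$ contains the terms with $x\ne X$ that have the color of $X$. We have $E(S'\mid X,Z)\le S/q$. Jensen's inequality gives

$$E(S')^\rho\le q^{-\rho}ES^\rho.\tag{9}$$

Now use $(1+S')^\rho\le1+(S')^\rho$. □

### 5.2. Proof of Lemma 2

By (6),

$$\log F((1-\eta)\rho)\ge\gamma/2,\qquad \log F(\rho)\le B\gamma.$$

Divide $[(1-\eta)\rho,\rho]$ into $J$ equal intervals. Since $2B\le2^J$, the function $\log F$ at most doubles on one of them. Let $r$ be the left endpoint of that interval. Its length is at least $\eta r/J$. Put

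$$b=\lceil J/\log F(r)\rceil.$$

Then $b\le3J/\gamma\le e^{2B/\eta}$, and

$$e^J\le G=F(r)^b\le(1+B)e^J\le e^{2J}.$$

The choice of the interval gives $\bar F(r+\eta r/J)\le G^2$.

By convexity in $\kappa$,

$$\log U_{\kappa'}(r)\le\log F(r)+\frac{\kappa'}{\kappa}\log U_\kappa(r)\le\log F(r)+\frac{\gamma}{3J}.$$

Multiplication by $b$ gives $\bar U_{\kappa'}(r)\le eG$. Finally, Lemma 1(b) gives

$$\bar V_{2d}(r)\le e^{b\gamma/8}(1+bB\gamma)\le e^{3J/8}(1+3JB)\le e^{J/2}\le e^{-J/2}G.\qquad\square$$

### 5.3. Proof of Lemma 3

Throughout this proof, $X$, $Z$, $p$ and $\Lambda$ refer to the product scheme.

*A change of measure.* Put $\alpha=1/(1+r)$ and

$$H(z)=\|p(\cdot,z)\|_\alpha,\qquad Q_z(x)=\{p(x,z)/H(z)\}^\alpha,\qquad \xi=-\log Q_Z(X).$$

Then $Q_z$ is a probability vector, $p=HQ^{1+r}$, and $e^\xi=\sum_x\Lambda(x)^\alpha$. In particular, $G=Ee^{r\xi}=\int H$. Define

$$d\tilde P=G^{-1}e^{r\xi}\,dP.$$

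Under $\tilde P$, the density of $Z$ is $H/G$, and the conditional law of $X$ is $Q_Z$.

Let $\zeta=\eta r/J$. Monotonicity of $\|\Lambda\|_{1/(1+\rho)}$ in $\rho$ gives

$$\bar F(r+\zeta)\ge E\exp\Big\{\frac{(1+r)(r+\zeta)}{1+r+\zeta}\,\xi\Big\}\ge Ee^{(r+\zeta/2)\xi},$$

where we used $r+\zeta\le1$. By (7), $\tilde Ee^{\zeta\xi/2}\le G\le e^{2J}$. Markov's inequality yields

$$\tilde P(r\xi>6J^2/\eta)\le e^{-J}.\tag{10}$$

The definition of $\tilde P$ also gives $\tilde P(e^{r\xi}<G/4)\le1/4$.

Thus $r\xi$ lies in $[\log(G/4),\,6J^2/\eta]$ with $\tilde P$-probability at least $1/2$. Cover this range by at most $12J^2$ intervals of length $1/\eta'$ with left endpoints in the range. We obtain $\xi_0$ such that

$$G/4\le e^{r\xi_0}\le e^{6J^2/\eta},\qquad w:=\tilde P\Big\{\xi_0\le\xi\le\xi_0+\frac1{\eta'r}\Big\}\ge\frac1{24J^2}.\tag{11}$$

*A lower bound after splitting.* Put $r'=(1-\eta')r$ and $\alpha'=1/(1+r')$. Define

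$$W_z=\Big\{x:\ \xi_0\le-\log Q_z(x)\le\xi_0+\frac1{\eta'r}\Big\}.$$

Let $D_1,\dots,D_q$ be the color classes of a $q$-splitting. The calculation giving (5), followed by (8), shows that

$$\begin{aligned}
F^*(r')-1&=E\int\sum_u\big(\|p1_{D_u}\|_{\alpha'}-\|p1_{D_u}\|_1\big)\,dz\\
&\ge E\int\sum_u\big(\|p1_{D_u\cap W_z}\|_{\alpha'}-\|p1_{D_u\cap W_z}\|_1\big)\,dz,
\end{aligned}\tag{12}$$

where $E$ averages over the coloring.

On $W_z$ we have $p\ge He^{-(r-r')\xi_0-1}Q_z^{1+r'}$. Therefore, by convexity,

$$\begin{aligned}
\sum_u\|p1_{D_u\cap W_z}\|_{\alpha'}
&\ge He^{-(r-r')\xi_0-1}\sum_uQ_z(D_u\cap W_z)^{1+r'}\\
&\ge He^{-(r-r')\xi_0-1}q^{-r'}Q_z(W_z)^{1+r'}.
\end{aligned}$$

On the other hand, $\|p1_{W_z}\|_1\le He^{-r\xi_0}Q_z(W_z)$. Insert both bounds into (12) and apply Jensen's inequality under the density $H/G$. This gives

$$F^*(r')-1\ge Gwe^{-r\xi_0}\big\{e^{-1}(we^{\xi_0}/q)^{r'}-1\big\}.\tag{13}$$

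*Choice of $q$.* Take

$$q=\lfloor we^{\xi_0-4/r}\rfloor,\qquad \gamma'=\tfrac14Gwe^{-r\xi_0}.$$

By (11), $(we^{\xi_0-4/r})^r\ge wGe^{-4}/4\ge1$, so $q\ge1$. Since $r'\ge r/2$, the expression in braces in (13) is at least $e-1$. Hence $F^*(r')\ge1+\gamma'$.

From (11) and $Gw\ge4$ we get

$$1\ge\gamma'\ge e^{-6J^2/\eta}\ge e^{-B/\eta'}.$$

Since $q\ge\frac12we^{\xi_0-4/r}$, we also have

$$q^{-r}G\le2e^4w^{-1}Ge^{-r\xi_0}=8e^4w^{-2}\gamma'\le J^5\gamma'.$$

Lemma 1(c) and (7) now give

$$U^*_{\kappa'}(r)-1\le eJ^5\gamma'\le B\gamma',\qquad V^*_{2d}(r)-1\le e^{-J/2}J^5\gamma'\le\gamma'/8.$$

These are the remaining conditions in (6). □

### 5.4. Proof of Proposition 1

*The initial scheme.* Take length one and the partition with a single cell. By (5) and (8),

$$F(1/2)\ge1+(\sqrt2-1)\int\min(\varphi_0,\varphi_1)\ge\frac65.$$

Also $U_1(1)\le e^{1/2}F(1)\le2e^{1/2}$ and $V_1=1$. This scheme therefore has type $(1,\eta,1,1)$ for every $\eta\le1/2$, with $\gamma=1/5$.

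*Iteration.* Put $D=\sqrt{\lambda\log N}$. Choose $\eta=2^{-m}$, with an integer $m\ge1$, so that

$$\frac14\sqrt{\lambda/\log N}<\eta\le\frac12\sqrt{\lambda/\log N}.$$

Let $\nu=\lfloor\eta\log N/(4B)\rfloor$. Then $D/(16B)-1\le\nu\le D/(8B)$. For $N\ge N_0$ we have $\nu\ge\max(2,m)$.

Apply Lemmas 2 and 3 first $\nu$ times without changing $\eta$, and then $m-1$ times while doubling it. The result has type $(\rho,1/2,d,\kappa)$ with $d\ge2^\nu$. Apply Lemma 2 once more, and use the notation $r,G,\kappa'$ for this final product.

The values $\eta_i$ used in the $\nu+m$ applications of Lemma 2 satisfy

$$\sum_i\eta_i\le\nu\eta+1,\qquad \sum_i\frac1{\eta_i}\le\frac{\nu+2}{\eta}.$$

The final length is thus at most $\exp\{2B(\nu+2)/\eta\}\le N$. Since $\nu\eta\le\lambda/(16B)$ and $\lambda\ge3$,

$$r\ge e^{-2\nu\eta-2}\ge e^{-\lambda},\qquad 1/\kappa'\le(3JB)^{2\nu}.\tag{14}$$

It suffices to prove the proposition at this length, since the words can then be padded with zeros.

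*Estimation without the color.* Let $\hat x$ be any estimator based on $Z$, and put $\mathcal B=\{x:|x-\hat x|<d\}$. Use $Q$, $\xi$ and $\tilde P$ from Section 5.3. If $X\in\mathcal B$, the sum defining $\bar V_{2d}(r)$ is at least $e^\xi Q_Z(\mathcal B)$. Therefore

$$\bar V_{2d}(r)\ge G\,\tilde E\big[Q_Z(\mathcal B)^{1+r}\big]\ge G\,\tilde P(X\in\mathcal B)^2.$$

By (7), $\tilde P(X\in\mathcal B)\le e^{-J/4}$. Combining this with (10), where now $\eta=1/2$, gives

$$P(|\hat x-X|\ge d)=G\,\tilde E\big[e^{-r\xi}1\{X\notin\mathcal B\}\big]\ge e^{-12J^2}=:p_0.\tag{15}$$

*Estimation with the color.* Apply an $M$-splitting. Let $\hat x_u$ maximize $\varphi_x(Y)$ over the words of color $u$ in $\mathcal X$. Let $\check x$ be this estimator for the color of $X$. Then $\Lambda(\check x)\ge1$. Applying (9) with the weight $\omega(m)=e^{\kappa'm}$, we obtain

$$E\Big[\exp\Big(\frac{\kappa'r}{1+r}|\check x-X|\Big)1\{\check x\ne X\}\Big]\le M^{-r}\bar U_{\kappa'}(r)\le e^{2J+1}M^{-r}.$$

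Since $e^v\ge v$ and $\lambda\le D$, it follows from (14) that

$$E|\check x-X|\le\frac{2e^{2J+1}}{\kappa'r}M^{-r}\le v_0:=\exp(C_1D-e^{-\lambda}\log M),\tag{16}$$

with an absolute constant $C_1$.

*Fixing the sets.* Let $\pi(\mathcal X)$ be the smallest possible probability of an error of size at least $d$ under the uniform prior on $\mathcal X$. Randomization cannot reduce this Bayes risk. By (15), $E\pi(\mathcal X)\ge p_0$. Hence $\pi(\mathcal X)\ge p_0/2$ with probability at least $p_0/2$.

By (16), the conditional mean of $|\check x-X|$, given the cell and the coloring, exceeds $4v_0/p_0$ with probability at most $p_0/4$. We can therefore fix a cell and a coloring for which $\pi(\mathcal X)\ge p_0/2$ and this conditional mean is at most $4v_0/p_0$.

Keep the estimators $\hat x_u$ fixed. Delete each word whose risk, under the estimator for its color, exceeds $16v_0/p_0^2$. At most a fraction $p_0/4$ of the cell is deleted. Let $\mathcal X_u$ consist of the remaining words of color $u$.

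Part (a) now holds. Every estimator still has an error of size at least $d$, with probability at least $p_0/4$, at some remaining word. Since $d\ge2^{D/(16B)-1}$, part (b) follows. □

### 5.5. Proof of Theorem 1

Under (E), the squared $L_2$ distance between the square root of the error density and its translate by $v$ is at most $Iv^2/4$. Subadditivity of the squared Hellinger distance over products gives

$$\mathrm{TV}(P_g,P_{g'})\le\frac12\Big[I\sum_i\{g(t_i)-g'(t_i)\}^2\Big]^{1/2}.\tag{17}$$

*The functions carrying the word.* Put $\ell=\lceil n^{2k/(2k+1)}\rceil$ and $N=\lfloor n/(2\ell)\rfloor$. Fix a nonzero infinitely differentiable function $\psi$, supported in $(0,1)$, with $0\le\psi\le1$. Define

$$f_x(t)=a\ell^{-1/2}\sum_{i=1}^Nx_i\,\psi(nt/\ell-i+1),\qquad x\in\{0,1\}^N.$$

These functions are supported in $[0,1/2]$. Since $\ell^{-1/2}(n/\ell)^k\le1$, we can fix $0<a\le I^{-1/2}$ so that every $f_x$ belongs to $\mathcal C^k(L/2)$. Moreover,

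$$\|f_x-f_{x'}\|^2=a^2\|\psi\|^2\,|x-x'|/n.\tag{18}$$

The first $N$ blocks of $\ell$ observations are independent. The law of block $i$ is one of two fixed laws, according to the value of $x_i$. By (17), their total variation distance is at most $1/2$. Thus Section 2 applies to these blocks.

*The functions carrying the label.* Put

$$\beta=\frac1{20k},\qquad m=\lceil n^\beta\rceil,\qquad \delta=n^{-1/(3k)}.$$

For $u\in\{1,\dots,m\}^s$, set $u_0=0$ and $\Delta_j=(u_j-u_{j-1})n^{\beta-1/2}$. Let $\chi$ be an infinitely differentiable nondecreasing function, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Define

$$h_u=\sum_{j=1}^s\Delta_j1_{[\tau_j,1]},\qquad \tilde h_u(t)=\sum_{j=1}^s\Delta_j\,\chi\Big(\frac{t-\tau_j}\delta\Big).$$

We have $|\Delta_j|\le2n^{2\beta-1/2}$ and $s\delta\to0$, so the transition intervals are disjoint for large $n$. The derivatives of $\tilde h_u$ of orders $0,\dots,k$ are $O(n^{2\beta-1/6})=o(1)$. Hence $h_u\in\mathcal H_s$ and $\tilde h_u\in\mathcal C^k(L/2)$ for large $n$. Also

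$$\sum_i\{h_u(t_i)-\tilde h_u(t_i)\}^2\le4s(n\delta+1)n^{4\beta-1}\le8n^{-1/(12k)}.\tag{19}$$

Put $S=s\log n$, and apply Proposition 1 with $M=m^s$ and $\lambda=\frac14\log S$. Its conditions hold for large $n$, uniformly in $s\le n^\beta$. Index the sets by the vectors $u$, and define

$$\mathcal F=\{f_x-\tilde h_u:\ u\in\{1,\dots,m\}^s,\ x\in\mathcal X_u\}\subset\mathcal C^k(L).$$

*Proof of (a).* Put $\tau_{s+1}=1$. On $[\tau_j+\delta,\tau_{j+1})$ the regression function equals $-u_jn^{\beta-1/2}$. This interval contains at least $n^{1-\beta}/8$ design points.

Form disjoint groups of $\lceil16\sigma^2n^{1-2\beta}\rceil$ of these observations. The number of groups is at least a constant multiple of $n^\beta$. By Chebyshev's inequality, rounding a group mean identifies $u_j$ with probability at least $3/4$. A majority vote and Hoeffding's inequality give an estimator $\hat u$ with

$$P(\hat u\ne u)\le s\exp(-c_1n^\beta)$$

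for some constant $c_1>0$.

Put $\hat f=f_{\hat x_{\hat u}}-\tilde h_{\hat u}$. Since $\log M\ge\beta S$ and $\log N\le S$, Proposition 1(a) and (18) give

$$E\|\hat f-f\|^2\le\frac{a^2\|\psi\|^2}n\exp\big(C_0\sqrt{S\log S}-\beta S^{3/4}\big)+4L^2s\,e^{-c_1n^\beta}.$$

As $\log n\le S\le n^\beta\log n$, this is at most $n^{-1}\exp(-S^{2/3})$ for large $n$.

*Proof of (b).* Given $\hat g$, let $\hat x$ minimize $\int_0^{1/2}(\hat g-f_{x'})^2$ over $x'\in\{0,1\}^N$. Under $P_{f_x}$, the observations outside the $N$ blocks are independent of the blocks and have a law that does not depend on $x$. Proposition 1(b) therefore gives $u$ and $x\in\mathcal X_u$ such that

$$P_{f_x}\big\{|\hat x-x|\ge\exp(c_0\sqrt{\lambda\log N})\big\}\ge c_0.$$

Take $f=f_x-\tilde h_u$ and $g=f+h_u$. By (17) and (19), the same event has $P_g$-probability at least $c_0/2$ for large $n$.

Since $g=f_x$ on $[0,1/2]$, the triangle inequality and (18) give

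$$\|\hat g-g\|^2\ge\int_0^{1/2}(\hat g-f_x)^2\ge\frac14\|f_{\hat x}-f_x\|^2=\frac{a^2\|\psi\|^2}{4n}|\hat x-x|.$$

Finally, $\log N\sim(\log n)/(2k+1)$ and $\lambda=\frac14\log(s\log n)$. This proves (b). □

### 5.6. Proof of Theorem 2

Let $\varphi_0$ and $\varphi_1$ be the densities of $\varepsilon_1$ and $\varepsilon_1+a$. Take $N=n$ and identify a word $x$ with $\mu=ax$. Rounding the coordinates of any estimator $T$ to $\{0,a\}$ shows, by Proposition 1(b), that

$$\max_{x\in\mathcal X_1\cup\dots\cup\mathcal X_M}R(T,ax)\ge\frac{c_0a^2}{4n}\exp\big(c_0\sqrt{\lambda\log n}\big).\tag{20}$$

For part (b), take $\lambda=\frac14\log\log M$. Since $\log n\le\log M$, the bound in Proposition 1(a) is at most

$$\exp\big\{C_0\sqrt{\log M\,\log\log M}-(\log M)^{3/4}\big\}\le\exp\{-(\log M)^{2/3}\}$$

for large $n$. Together with (20), this proves (b).

For part (a), choose $c>0$ so that $c\le e^{-3}/2$ and $c(2e^3C_0+1)\le c_0/2$. Put $D=\sqrt{3\log n}$. Suppose that the assertion fails for some $M\ge2$. Then any $M$ estimators can be combined into an estimator $T$ satisfying

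$$R(T,\mu)\le M^c\min_uR(T_u,\mu)+\frac{a^2}ne^{cD}\qquad\text{for all }\mu\in\{0,a\}^n.\tag{21}$$

Let $l$ be the smallest positive integer with $l\log M\ge2e^3C_0D$. Apply Proposition 1 with $\lambda=3$ and $M^l$ sets. Combine the $M^l$ estimators $a\hat x_u$ along an $M$-ary tree of depth $l$, using (21) at each node. On the union of the sets, the resulting estimator satisfies

$$\frac n{a^2}R(T,\mu)\le M^{cl}\exp(C_0D-e^{-3}l\log M)+l\,M^{c(l-1)}e^{cD}.$$

The first term is at most one. Since $(l-1)\log M<2e^3C_0D$, the second is at most

$$(1+3e^3C_0D)\,e^{c_0D/2}.$$

This contradicts (20) for all $n$ larger than an absolute constant. □
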